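\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title{Rapid Mixing for Noncritical Microclustering Models\\ with Bounded Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Microclustering models for entity resolution are usually fitted by Markov chain Monte Carlo, with no guarantee that the chain mixes once a cluster can hold three or more records. We give such a guarantee for Kolchin partition models with a negative binomial number of clusters and a Dirichlet--categorical likelihood. We assume bounded cluster sizes, a fixed number of fields, given hyperparameters, and category probabilities that scale as powers of the number of records $N$. If the exponents avoid finitely many hyperplanes, then for every true partition, with high probability over the records, the reseating and chaperones algorithms mix in polynomial time. This holds even when no link can be identified. We also introduce a split--merge algorithm with relaxation time $O(N)$ after polynomial-time preprocessing. Two lower bounds accompany these results. With clusters of size four or more, the chaperones algorithm can be slower than random split--merge by any power of $N$, however the chaperones are chosen. On one of the excluded hyperplanes, all local samplers can need exponential time on data generated from the model.
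\end{abstract}

\section{Introduction}

Bayesian entity resolution treats noisy records as data points and the entities behind them as clusters. Its main attraction is the posterior distribution over partitions, which carries uncertainty about the links into every later analysis. Zanella et al.~\cite{zanella} introduced Kolchin partition (KP) models as priors for this setting, in which clusters are numerous and small. For inference they used the chaperones algorithm (see also~\cite{miller}), which they expected to mix better than split--merge algorithms~\cite{jain}. Later work has kept this algorithm~\cite{betancourt} or turned to variational approximations~\cite{beraha}. The benefits of these models depend on being able to sample their posteriors, and it has not been known whether that can be done efficiently.

When clusters hold at most two records, partitions are matchings, and the methods of Jerrum and Sinclair~\cite{js} are available. With three or more, partitions are hypergraph matchings, and we know of no polynomial bound for any sampler of these posteriors. Results for Gaussian mixtures, both positive~\cite{kumar} and negative~\cite{tosh}, concern a few large clusters. Nor can one argue that the posterior concentrates at the truth, because accurate entity resolution is often impossible~\cite{johndrow}.

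We prove that sampling takes polynomial time on typical data when cluster sizes and the number of fields are bounded and the category probabilities scale as generic powers of $N$. Section~\ref{sec:regime} defines this noncritical regime. Section~\ref{sec:samplers} introduces a new sampler and bounds its mixing time, along with those of the two samplers in~\cite{zanella}. Section~\ref{sec:lower} shows that the expected advantage of the chaperones algorithm can fail, and that noncriticality cannot be dropped. The proofs are in the appendices.

\section{The Noncritical Regime}
\label{sec:regime}

We observe records $x_1,\ldots,x_N$, each with $F$ categorical fields. Under the likelihood of~\cite{zanella}, the records in a cluster $B\subseteq[N]$ have marginal probability
\begin{equation}
P(x_B)=\prod_{f=1}^F\frac{\prod_v(\delta_f\gamma_{fv})_{n_{fv}(B)}}{(\delta_f)_{|B|}}.
\end{equation}
Here $\gamma_f$ is a probability vector, $n_{fv}(B)$ counts the records in $B$ with category $v$ in field $f$, and $(y)_k$ is a rising factorial. The prior is a KP model with a $\textrm{NegBin}(a,q)$ number of clusters and cluster-size distribution $\mu$. The posterior probability of a partition $C$ is therefore
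\begin{equation}
\label{eq:post}
\pi(C)\propto\Gamma(|C|+a)\,q^{|C|}\prod_{c\in C}|c|!\,\mu_{|c|}\,P(x_c).
\end{equation}

We fix $F$, an integer $m\ge2$, a constant $b\geq 1$, and a finite set $\cB\subset[0,\infty)$. Everything else may vary with $N$, subject to three assumptions.
\begin{itemize}
\item[(A1)] The distribution $\mu$ is supported on $[m]$. The numbers $a$, $q$, $\delta_1,\ldots,\delta_F$, and $\mu_1,\ldots,\mu_m$ lie in $[1/b,b]$, and $q<1$.
\item[(A2)] Every category has an exponent $\beta_{fv}\in\cB$ such that $1/b\le\gamma_{fv}N^{\beta_{fv}}\le b$.
\item[(A3)] The true partition is arbitrary, with parts (entities) of size at most $m$. Different entities generate their records independently, each from a probability mass function that is at most $bP$.
\end{itemize}
Assumption A1 covers the NBNB and NBD models of~\cite{zanella}, truncated at size $m$ and conditioned on their hyperparameters. Assumption A2 permits fields with few categories ($\beta_{fv}=0$), as well as fields with both common and rare categories. Assumption A3 permits the true cluster sizes to be unrelated to $\mu$, and the true $\delta_f$ to differ from the fitted ones.

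We call $\cB$ \emph{noncritical} if no sum of at most $F(m-1)$ of its elements, with repetition allowed, belongs to $\{1,\ldots,m-1\}$. This condition removes finitely many hyperplanes from the space of exponents. We write $\epsilon>0$ for the least distance between such a sum (possibly empty) and $\{1,\ldots,m-1\}$. Each merger of two clusters costs a factor of order $N$ under the prior, and noncriticality says that the evidence from shared categories never exactly offsets these costs. Irrational exponents play a similar role for sparse random graphs~\cite{shelah}.

Throughout, partitions in the state space have parts of size at most $m$. The mixing time is the number of iterations needed to come within total variation distance $1/4$ of $\pi$ from every initial partition. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $F$, $m$, $b$, and $\cB$, and $N$ is taken to be large.

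\section{Samplers for Microclustering}
\label{sec:samplers}

One iteration of the \emph{reseating algorithm} visits $n=1,\ldots,N$ and redraws the assignment of record $n$ given the partition of the other records. One iteration of the \emph{chaperones algorithm} first draws records $i\neq j$ from a distribution $p(i,j)$, which may depend on the data but not on the current partition. Let $c_i$ and $c_j$ be their clusters. The algorithm then visits each $n\in c_i\cup c_j$ in increasing order and redraws its assignment given the partition of the other records and the set $c_i\cup c_j$. Our third sampler uses some structure in the data, which we describe first.

\subsection{Cores and Sites}

For a nonempty set $B$ of records, let $\rho(B)$ be the sum of $\beta_{fv}$ over the distinct pairs $(f,v)$ that occur in $B$, and let $W(B)=N^{1-\rho(B)}$. We have $P(x_B)\asymp N^{-\rho(B)}$ for $|B|\le m$, and $N/m\le|C|\le N$. Hence, when $C$ and $C'$ differ on a bounded number of records,
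\begin{equation}
\label{eq:ratio}
\frac{\pi(C)}{\pi(C')}\asymp\frac{\prod_{c\in C}W(c)}{\prod_{c\in C'}W(c)}.
\end{equation}

A set $B$ with $1\le|B|\le m$ is \emph{rigid} if $W(B)>\prod_{Q\in\cQ}W(Q)$ for every partition $\cQ$ of $B$ with at least two parts. Otherwise it is \emph{loose}. We show in appendix A.1 that a unique partition of $B$ maximizes this product, and that its parts are the maximal rigid subsets of $B$. We call them the \emph{cores} of $B$ and set
\[
u(B)=W(B)\Big/\prod_{Q\text{ a core of }B}W(Q).
\]
Rigid sets have $u(B)=1$, and loose sets have $u(B)\le N^{-\epsilon}$.

A \emph{site} is a connected component of the hypergraph of rigid sets. A site with at most $m$ records is itself rigid (appendix A.1), and a larger site is called \emph{crowded}. For each site $\sigma$ we fix a \emph{ground partition}, which maximizes the product of $W$ among partitions of $\sigma$ with parts of size at most $m$. All of these objects can be computed from the data.

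\subsection{The Informed Split--Merge Algorithm}

Let $U$ be the sum of $u(B)$ over all loose sets. Each iteration does nothing with probability $1/2$. Otherwise it performs one of the following, chosen uniformly.
\begin{itemize}
\item Pick a record uniformly. If its cluster $B$ is loose, propose replacing $B$ by its cores.
\item Pick a loose set $B$ with probability $u(B)/(N+U)$, doing nothing with the remaining probability. If every core of $B$ is currently a cluster, propose merging them.
\item Pick a record uniformly. If its site is a union of clusters, redraw the partition of that site from its conditional distribution.
\end{itemize}
The first two proposals reverse one another and are accepted by the Metropolis--Hastings rule. The resulting chain is reversible with respect to $\pi$.

\subsection{Rapid Mixing for the Three Algorithms}

\begin{theorem}
\label{thm:main}
Assume A1--A3 and let $\cB$ be noncritical. With probability $1-o(1)$ over the records, the following statements hold.
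\begin{itemize}
\item[(a)] The informed split--merge algorithm has relaxation time (inverse spectral gap) $O(N)$ and mixing time $O(N^2\log N)$. After $O(N^m)$ arithmetic operations of preprocessing, each iteration costs $O(1)$ operations.
\item[(b)] The reseating algorithm has mixing time $N^{O(1)}$. The chaperones algorithm has mixing time at most $N^{O(1)}/\min_{i\ne j}p(i,j)$.
\end{itemize}
\end{theorem}

Thus, after preprocessing and burn-in, each effectively independent draw of the whole partition costs linear time. No lower bound on the signal is needed. For example, if $\sum_f\max_v\beta_{fv}<1$, then all sites are singletons and the posterior probability of every link tends to zero (lemma~\ref{lem:sparse}c and equation~\ref{eq:ratio}).

Both parts come from one inequality. For a loose cluster $B\in C$, let $C^B$ be the result of \emph{splitting} $B$ into its cores. For a site $\sigma$ that is a union of clusters of $C$, let $C^\sigma$ be the result of \emph{resetting} $\sigma$ to its ground partition. We call these operations \emph{moves}. For a distribution $\nu$ and a function $\phi$, we define
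\[
\cD_\nu(\phi)=\sum_C\nu(C)\Big[\sum_B\big(\phi(C)-\phi(C^B)\big)^2+\sum_\sigma\big(\phi(C)-\phi(C^\sigma)\big)^2\Big],
\]
where the inner sums run over the moves available at $C$.

\begin{theorem}
\label{thm:poincare}
Assume A1--A3 and let $\cB$ be noncritical. With probability $1-o(1)$, we have $\Var_\pi\phi\lesssim\cD_\pi(\phi)$ for all $\phi$, simultaneously for all fitted hyperparameters that satisfy A1.
\end{theorem}

The difficulty is that loose clusters, although individually unlikely, can have a large total weight at each record. The usual weak-dependence conditions therefore do not apply. We instead describe a partition by its connected departures from the ground partitions, as in polymer dynamics~\cite{polymer}. The Dirichlet--categorical likelihood forces the departures that contain any \emph{two} given sites to have small total weight, and this suffices for a spectral gap. The factor $\Gamma(|C|+a)$ creates a further interaction among all of the clusters. We control it with a bound on the variance of the number of clusters.

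Several tools are borrowed. The spectral-gap part of lemma~\ref{lem:bochner} is an instance of the criterion of Chen et al.~\cite{chen}. We prove it with the Bochner identity used in~\cite{boudou,kondratiev,gobel}, retaining an extra term that yields the variance bound. Lemma~\ref{lem:count} adapts Spencer's extension counts~\cite{spencer}. The existence of cores is a standard consequence of submodularity~\cite{narayanan}. We also use path comparison~\cite{diaconis} and a two-scale decomposition of the variance~\cite{grunewald,kumar}.

\subsection{Application to Unknown Hyperparameters}

The uniformity in theorem~\ref{thm:poincare} allows $\mu$ and $\delta=(\delta_1,\ldots,\delta_F)$ to be learned. Given a prior on $(\mu,\delta)$, the joint posterior is proportional to that prior times the right side of equation~\ref{eq:post}.

\begin{corollary}
\label{cor:hyper}
In the setting of theorem~\ref{thm:main}, let the prior on $(\mu,\delta)$ be supported on polynomially many points that satisfy A1. With probability $1-o(1)$, the joint posterior of $(C,\mu,\delta)$ can be sampled to total variation error $\xi$ in time polynomial in $N$ and $1/\xi$.
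\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

\subsection{The Chaperones Algorithm}

The exponent in theorem~\ref{thm:main}b depends on $\cB$, whereas the exponents in theorem~\ref{thm:main}a do not. This difference is real. For comparison, consider the simplest algorithm of Jain and Neal~\cite{jain}, which we call \emph{random split--merge}. It picks two distinct records uniformly. If they are in different clusters, it proposes merging those clusters. Otherwise it proposes separating the two records and allocating the rest of their cluster by fair coin flips. It accepts by the Metropolis--Hastings rule, and we let it hold with probability $1/2$.

\begin{theorem}
\label{thm:chap}
Assume A1--A3 with $m\ge4$ and $\cB=\{\beta_1,\ldots,\beta_F\}$ noncritical. Let $\gamma_f$ be uniform on $d_f=\lceil N^{\beta_f}\rceil$ categories, where each $\beta_f>0$ and $\sum_f\beta_f>1$. Suppose that at least $N/b$ entities have size $m$ and that the records are generated from $P$. With probability $1-o(1)$:
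\begin{itemize}
\item[(a)] For every choice of $p(i,j)$, the chaperones algorithm has mixing time $\gtrsim\prod_fd_f$. The reseating algorithm has mixing time $\gtrsim N^{-1}\prod_fd_f$.
\item[(b)] If every $\beta_f>m$, random split--merge has mixing time $O(N^{m+3}\log N)$.
\end{itemize}
\end{theorem}

In this setting, the chaperones algorithm needs on the order of one iteration for every \emph{possible} record. To separate two wrongly joined groups of duplicates one record at a time, it must first break up one of the groups. More informative fields make that step less likely.

\subsection{A Critical Exponent}

Call a sampler \emph{$\tau$-local} if each iteration applies at most $N$ Markov kernels, selected independently of the current state, each of which preserves $\pi$ and changes $|C|$ by at most $\tau N$. The reseating, chaperones, and random split--merge algorithms are $\tau$-local for every $\tau>0$ when $N$ is large.

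\begin{theorem}
\label{thm:critical}
There are constants $m,\delta,\Lambda,\tau>0$ and a distribution $\mu$ with support $[m]$ for which the following holds. Take one field with $d$ equally likely categories. Let there be $\lfloor\Lambda d\mu_k\rfloor$ entities of each size $k$, generate the records from $P$, and set $q=1-2/N$ and $a=1/q$. With probability tending to one as $d\to\infty$, every $\tau$-local sampler has mixing time at least $e^{\tau N}$.
\end{theorem}

This example satisfies A1--A3 with $\cB=\{1\}$. Both $\mu$ and $\delta$ are correctly specified, and $a$ and $q$ follow the choice in~\cite{zanella}. Only noncriticality fails, and the posterior distribution of the number of clusters becomes multimodal. The theorem concerns local samplers and makes no claim of computational hardness.

\section{Summary}

For KP models with bounded cluster sizes, finitely many fields, and noncritical exponents, the posterior over partitions can be sampled in polynomial time on typical data, whether or not the entities can be recovered. The reseating algorithm achieves this, as does the chaperones algorithm when no pair is too unlikely, but both can slow down as the fields become more informative. Moving whole cores removes this effect and gives a linear relaxation time. At a critical exponent, local samplers can take exponential time. Our results do not cover untruncated cluster sizes, a growing number of fields, or chains that alternate between the partition and the hyperparameters.

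\appendix

\section{Derivation of the Site Structure}

This appendix establishes the properties of the data that the later proofs use. Appendices A--D assume A1--A3 and noncriticality. The letter $A$ denotes a constant that may change from line to line.

\subsection{Cores}

Let $\cQ$ be a family of disjoint nonempty sets of records, and let $k_{fv}$ be the number of its members in which $(f,v)$ occurs. The \emph{gain} from merging $\cQ$ is
\[
G(\cQ)=\log_N\frac{W(\bigcup\cQ)}{\prod_{Q\in\cQ}W(Q)}=\sum_{f,v}\beta_{fv}(k_{fv}-1)_+-(|\cQ|-1).
\]
Three properties follow directly from these two expressions.
\begin{itemize}
\item[(G1)] If merging a subfamily $\cS$ turns $\cQ$ into $\cQ'$, then $G(\cQ)=G(\cS)+G(\cQ')$.
\item[(G2)] If every member of $\cS$ meets a set $R$, then $G(\cS)\ge G(\cS|_R)$, where $\cS|_R=\{Q\cap R:Q\in\cS\}$.
\item[(G3)] If $|\cQ|\ge2$ and $|\bigcup\cQ|\le m$, then $|G(\cQ)|\ge\epsilon$.
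\end{itemize}
Suppose that a rigid set $R\subseteq\bigcup\cQ$ meets several members of $\cQ$. We refer to merging these members as \emph{merging along $R$}. By G1--G3, it lowers $G$ by at least $\epsilon$.

Now let $|B|\le m$, and let $\cQ$ minimize $G$ among partitions of $B$. Every rigid subset of $B$ lies in one part, since otherwise we could merge along it. Every part is rigid, since a loose part could be split so as to lower $G$ by at least $\epsilon$. The parts are therefore the maximal rigid subsets of $B$, and the minimum is $\log_Nu(B)$. If $B$ is a site, connectivity leaves only one part, so $B$ is rigid. The same reasoning shows that every partition $\cQ$ of $B$ satisfies
\begin{equation}
\label{eq:gain}
G(\cQ)\ge\log_Nu(B)+\epsilon\,I(\cQ\text{ has a loose part}).
\end{equation}

\subsection{The Sites of a Random Data Set}

A set of at most $m$ records is \emph{external} if it meets at least two sites. External sets are loose. Let $\eta=N^{-\epsilon/2}$.

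\begin{lemma}
\label{lem:sparse}
There are constants $\ell\ge m$ and $\Delta\ge1$ such that, with probability $1-o(1)$:
\begin{itemize}
\item[(a)] every site has at most $\ell$ records, and at most $\eta N$ sites are crowded;
\item[(b)] for every site $\sigma$, the external sets meeting $\sigma$ have $\sum u(B)\le\Delta$;
\item[(c)] for any two distinct sites, the external sets meeting both have $\sum u(B)\le\eta$;
\item[(d)] for every site $\sigma$, the external sets meeting $\sigma$ and some crowded site other than $\sigma$ have $\sum u(B)\le\eta$.
\end{itemize}
\end{lemma}

The proof rests on a counting result. The \emph{pattern} of a $k$-tuple of distinct records specifies, in each field, which positions agree and the exponent at each position. It determines $\rho$, $G$, and $u$ on subsets of $[k]$. For bounded $k$ there are boundedly many patterns.

\begin{lemma}
\label{lem:count}
Fix $k$ and a pattern on $[k]$. The constants here may depend on $k$.
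\begin{itemize}
\item[(a)] The expected number of tuples that have this pattern, and on which the true partition induces $\cQ$, is $O(N^{1-G(\cQ)})$.
\item[(b)] With probability $1-o(1)$, for all $1\le r\le k$ and all $r$-tuples, the number $Y$ of extensions to a $k$-tuple with this pattern satisfies
\begin{equation}
\label{eq:ext}
Y\lesssim\sum_{\cQ}(\log N)^{|Q_0|-r}N^{-G(\cQ)}.
\end{equation}
The sum is over partitions of $[k]$ with one part $Q_0\supseteq[r]$ and all other parts of size at most $m$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), there are $O(N^{|\cQ|})$ tuples that induce $\cQ$. A field has at most $bN^\beta$ categories with exponent $\beta$, so $O(N^{\rho([k])})$ assignments of categories have the pattern. By A3, each has probability $O(\prod_QN^{-\rho(Q)})$. The product of these bounds is $O(N^{1-G(\cQ)})$.

For (b), fix the $r$-tuple, let $y$ be the sum in equation~\ref{eq:ext}, and let $s=\lceil\log N\rceil$. Condition on the records of any fixed set of at most $ks$ entities that includes those of the $r$-tuple. Classify extensions by the set $Q_0$ of positions filled from these entities and by the grouping of the other positions into entities. There are $O(s^{|Q_0|-r}N^{|\cQ|-1})$ extensions of type $\cQ$. Each has the pattern with conditional probability
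\[
O\Big(N^{\rho([k])-\rho(Q_0)}\prod_{Q\ne Q_0}N^{-\rho(Q)}\Big).
\]
So the conditional mean of $Y$ is at most $Ay$. For $j<s$, expand $Y^j$ as a sum over $j$ extensions and, in each term, condition on the entities involved. This gives $\E Y^{j+1}\le Ay\,\E Y^j$, and hence $\E Y^s\le(Ay)^s$. By Markov's inequality, $Y>e^{k+1}Ay$ with probability at most $N^{-k-1}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:sparse}]
(a) Let $X$ be a connected union of rigid sets, and let $\cQ$ partition $X$. Repeated merging along rigid sets reduces $\cQ$ to one part, removing at most $m-1$ parts each time. Thus $G(\cQ)\ge\epsilon\lceil(|\cQ|-1)/(m-1)\rceil$. The true partition induces at least $|X|/m$ parts on $X$. A site with more than $j\geq1$ records contains such an $X$ with $j<|X|\le j+m$. For a large constant $j=\ell$ the gain is at least $2$, so lemma~\ref{lem:count}a shows that no such $X$ exists, with probability $1-o(1)$. For $j=m$ the gain is at least $\epsilon$. The expected number of crowded sites is then $O(N^{1-\epsilon})$, and Markov's inequality applies.

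For the remaining parts, we assume (a) and equation~\ref{eq:ext} for all patterns with $k\le\ell+m$.

(b) Fix $B\cap\sigma$, for which there are at most $2^\ell$ choices, and use it as the initial tuple. Fix also the pattern of $B$. Any $Q_0$ strictly containing $B\cap\sigma$ is external and hence loose. Equations~\ref{eq:gain} and~\ref{eq:ext} give $u(B)Y\lesssim1+N^{-\epsilon}(\log N)^m\lesssim1$.

(c) Use one record from each site as the initial tuple. Every $Q_0$ is now loose, so $u(B)Y\lesssim N^{-\epsilon}(\log N)^m=o(\eta)$. There are boundedly many initial tuples and patterns.

(d) Let $B$ meet $\sigma$ and a crowded site $\sigma'\ne\sigma$. Use a record of $B\cap\sigma$ as the initial tuple. Fix the pattern of $B\cup\sigma'$ and the positions of $B$ and $\sigma'$ in it. As in (c), it suffices to show that $G(\cQ)\ge\log_Nu(B)+\epsilon$ for every $\cQ$ in equation~\ref{eq:ext}.

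Merge along rigid subsets of $\sigma'$ until $\sigma'$ lies in one part, and call the result $\cQ'$. Every part of $\cQ'$ meets $B$, so $G(\cQ')\ge G(\cQ'|_B)\ge\log_Nu(B)$. If any merging took place, then $G(\cQ)\ge G(\cQ')+\epsilon$. If none did, then $\sigma'\subseteq Q_0$, because the other parts are too small to contain $\sigma'$. In that case $Q_0\cap B$ is external, and equation~\ref{eq:gain} supplies the additional $\epsilon$.
\end{proof}

\section{Proof of the Poincar\'e Inequality}

We now prove theorem~\ref{thm:poincare}. We work on the event of lemma~\ref{lem:sparse}, which does not involve the fitted hyperparameters. Let $K=|C|$ and define
\[
\pi_t(C)=\frac1{Z(t)}\prod_{c\in C}t\,|c|!\,\mu_{|c|}\,P(x_c),
\]
where $Z(t)$ is the normalizing constant. We write $\E_t$ and $\Var_t$ for moments under $\pi_t$. For $t$ in the interval $\mathcal I=[qN/(2m),2N]$, equation~\ref{eq:ratio} also holds for $\pi_t$.

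\begin{lemma}
\label{lem:fixed}
Uniformly over $t\in\mathcal I$, (a) $\Var_t\phi\lesssim\cD_{\pi_t}(\phi)$ for all $\phi$, and (b) $\Var_tK\le\E_tK-N/m+o(N)$.
\end{lemma}

We deduce the theorem from this lemma and then return to its proof.

\begin{proof}[Proof of theorem~\ref{thm:poincare}]
The joint density proportional to $t^{a-1}e^{-t/q}Z(t)\pi_t(C)$ has marginal $\pi$. Given $C$, the variable $t$ is gamma distributed with shape $K+a$ and scale $q$. By Chebyshev's inequality, it lies in $\mathcal I$ with probability at least $1/2$. Conditioning on $t\in\mathcal I$ therefore gives a marginal $\pi'$ with $1/2\le\pi'/\pi\le2$, and it suffices to prove the inequality for $\pi'$.

By lemma~\ref{lem:fixed}b, the log density of $t$ on $\mathcal I$ has second derivative
\[
\frac{1-a+\Var_tK-\E_tK}{t^2}\le-\frac1{8mN}.
\]
The Brascamp--Lieb inequality~\cite{bl} says that a density on an interval whose logarithm has second derivative at most $-1/v$ satisfies $\Var g\le v\,\E(g')^2$. We apply it to $g(t)=\E_t\phi$. Because $\Var_tK\le N$,
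\[
g'(t)^2=\operatorname{Cov}_t(\phi,K)^2/t^2\lesssim N^{-1}\Var_t\phi.
\]
The law of total variance and lemma~\ref{lem:fixed}a now give
\[
\Var_{\pi'}\phi=\E\Var_t\phi+\Var g\lesssim\E\Var_t\phi\lesssim\E\,\cD_{\pi_t}(\phi)=\cD_{\pi'}(\phi).\qedhere
\]
\end{proof}

To prove lemma~\ref{lem:fixed}, we rewrite $\pi_t$. Given $C$, join two sites whenever a cluster meets both. A component consisting of one site in its ground partition is \emph{idle}. Any other component, together with the partition of its records, is a \emph{polymer}. We write $|e|$ for the number of sites in a polymer $e$, and $e\cap e'$ for the set of sites that two polymers share. Partitions correspond bijectively to sets $M$ of pairwise disjoint polymers, and
\[
\pi_t(M)\propto\prod_{e\in M}z_e,
\]
where $z_e$ is the weight of the clusters of $e$ divided by the weight of the ground partitions of its sites. We write $M+e$ and $M-e$ for addition and removal. Three supporting results follow.

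\begin{lemma}
\label{lem:bochner}
Suppose that $\theta=\max_{\sigma\ne\sigma'}\sum_{e\ni\sigma,\sigma'}|e|^2z_e<1$. Suppose also that $\phi(M+e)-\phi(M)=y_e(M)-\sum_{\sigma\in e}y_\sigma$ whenever $e$ can be added to $M$. Then
\[
(1-\theta)\Var_t\phi\le\E_t\Big[\sum_{e\in M}y_e(M-e)^2+\sum_{\sigma\text{ idle}}y_\sigma^2\Big].
\]
\end{lemma}

\begin{proof}
Let $r_e(M)$ equal $z_e$ if $e$ can be added to $M$, and zero otherwise. For any function $g$,
\begin{equation}
\label{eq:shift}
\E_t\sum_{e\in M}g(e,M-e)=\E_t\sum_er_e(M)\,g(e,M).
\end{equation}
For a function $\psi$, let $h_e(M)=\psi(M+e)-\psi(M)$ when $r_e(M)>0$, and define
\[
\mathcal L\psi(M)=\sum_er_e(M)h_e(M)-\sum_{e\in M}h_e(M-e).
\]
This generator is irreducible and reversible, so we can choose $\psi$ with $-\mathcal L\psi=\phi-\E_t\phi$. We expand $(\mathcal L\psi)^2$ and apply equation~\ref{eq:shift} to each sum over $e\in M$. Suppressing the argument $M$, we obtain
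\begin{align*}
\Var_t\phi={}&\E_t\sum_er_eh_e^2+\E_t\sum_{e\cap e'\ne\emptyset}r_er_{e'}h_eh_{e'}\\
&+\E_t\sum_{e\cap e'=\emptyset}r_er_{e'}\big(h_e(M+e')-h_e\big)\big(h_{e'}(M+e)-h_{e'}\big).
\end{align*}
The sums are over ordered pairs, and the second includes $e=e'$. The two differences in the last line are equal, so that line is nonnegative.

Let $H_\sigma=\sum_{e\ni\sigma}r_eh_e$, which vanishes unless $\sigma$ is idle. The second sum equals
\[
\sum_\sigma H_\sigma^2-\sum_{e,e'}(|e\cap e'|-1)_+\,r_er_{e'}h_eh_{e'}.
\]
Since $(j-1)_+\le\binom j2$, the Cauchy--Schwarz inequality bounds the subtracted term by
\[
\sum_{\{\sigma,\sigma'\}}\Big(\sum_{e\ni\sigma,\sigma'}r_e|h_e|\Big)^2\le\theta\sum_{\{\sigma,\sigma'\}}\sum_{e\ni\sigma,\sigma'}\frac{r_eh_e^2}{|e|^2}\le\theta\sum_er_eh_e^2.
\]
Hence $X=\E_t[\sum_er_eh_e^2+\sum_\sigma H_\sigma^2]$ is at most $\Var_t\phi/(1-\theta)$. On the other hand, equation~\ref{eq:shift} gives
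\begin{align*}
\Var_t\phi=-\E_t[\phi\,\mathcal L\psi]&=\E_t\Big[\sum_er_eh_ey_e-\sum_{\sigma\text{ idle}}H_\sigma y_\sigma\Big]\\
&\le X^{1/2}\Big(\E_t\Big[\sum_er_ey_e^2+\sum_{\sigma\text{ idle}}y_\sigma^2\Big]\Big)^{1/2}.
\end{align*}
Combining the two bounds and applying equation~\ref{eq:shift} once more proves the lemma.
\end{proof}

Let $\alpha(\sigma)=1$ if $\sigma$ is crowded, and $\alpha(\sigma)=N^{-\epsilon}$ otherwise. A \emph{web rooted at $\sigma$} consists of a family $\cH$ of disjoint external sets and a set $S$ of sites other than $\sigma$, such that the bipartite intersection graph between $\cH$ and $S\cup\{\sigma\}$ is connected. Its weight is
\[
\omega(\cH,S)=\prod_{B\in\cH}u(B)\prod_{\sigma'\in S}\alpha(\sigma').
\]

\begin{lemma}
\label{lem:web}
For every constant $L\ge1$ and all large $N$, the webs rooted at any given site satisfy $\sum L^{|\cH|}\omega(\cH,S)\le V$, where $V=(1+2L\Delta)^\ell$.
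\end{lemma}

\begin{proof}
Each web has a spanning tree, in which every site has at most $\ell$ children because the sets in $\cH$ are disjoint. The total weight of such trees of depth at most $2j$, including the factors of $L$, is at most $V_j(\sigma)$, where $V_0=1$ and
\[
V_{j+1}(\sigma)=\Big(1+\sum_{B}L\,u(B)\prod_{\sigma'}\big(1+\alpha(\sigma')V_j(\sigma')\big)\Big)^{\ell}.
\]
Here $B$ ranges over the external sets meeting $\sigma$, and $\sigma'$ over the other sites that $B$ meets. Suppose that $V_j\le V$ everywhere. By parts (b) and (d) of lemma~\ref{lem:sparse}, the sum over $B$ is at most
\[
L\Delta(1+N^{-\epsilon}V)^m+L\eta(1+V)^m\le2L\Delta.
\]
So $V_{j+1}\le V$, and the lemma follows by induction.
\end{proof}

Next we construct a path of moves from $M$ to $M-e$. For each polymer $e$, fix an ordering $\sigma_1,\sigma_2,\ldots$ of its sites in which each site after the first shares a cluster of $e$ with an earlier site. Process the sites in this order. At $\sigma_i$, split every remaining external cluster that meets $\sigma_i$, in a fixed order, and then reset $\sigma_i$. The reset is available because cores lie inside sites. Later moves do not affect $\sigma_i$.

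Say that a site is \emph{divided} in $e$ if it meets at least two clusters of $e$. By equation~\ref{eq:ratio}, the ratio of $\pi_t$ before a move to $\pi_t$ after it is
\begin{equation}
\label{eq:steps}
\begin{cases}
O(u(B))&\text{when $B$ is split},\\
O(\alpha(\sigma))&\text{when a divided site $\sigma$ is reset},\\
O(1)&\text{when any other site is reset}.
\end{cases}
\end{equation}
The middle case holds because splits only refine the partition, so a divided rigid site is still in several pieces when it is reset.

\begin{lemma}
\label{lem:polymer}
Uniformly over $t\in\mathcal I$:
\begin{itemize}
\item[(a)] $\theta=o(1)$;
\item[(b)] the polymers in which a given site $\sigma$ is divided have $\sum|e|^2z_e\lesssim\alpha(\sigma)$;
\item[(c)] $\E_t\sum_{e\in M}(\phi(M)-\phi(M-e))^2\lesssim\cD_{\pi_t}(\phi)$ for all $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cH$ be the family of external clusters of $e$. Then $|e|\le m|\cH|+1$, and multiplying the bounds in equation~\ref{eq:steps} gives
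\begin{equation}
\label{eq:z}
z_e\le A^{|\cH|+1}\prod_{B\in\cH}u(B)\prod_{\sigma'\text{ divided}}\alpha(\sigma').
\end{equation}
For $\sigma\in e$, the family $\cH$ and the divided sites other than $\sigma$ form a web rooted at $\sigma$, because the omitted sites are leaves of the full intersection graph. Sites have bounded size, so at most $A^{|\cH|+1}$ polymers containing $\sigma$ have a given $\cH$. Lemma~\ref{lem:web} thus gives $\sum_{e\ni\sigma}8^{|e|}z_e\lesssim1$. If we keep only the polymers in which $\sigma$ is divided, equation~\ref{eq:z} contributes a further factor $\alpha(\sigma)$. This proves (b).

For (a), fix $k$ and sites $\sigma\ne\sigma'$. Polymers with $|e|>k$ contribute $O(2^{-k})$ to the sum defining $\theta$, by the bound just proved. A smaller polymer has at most $\ell k$ external clusters. List them so that each meets either $\sigma$ or a site met by an earlier cluster. The first cluster to meet $\sigma'$ also meets a different site that has already been reached. Now sum equation~\ref{eq:z} over such lists, from the last entry to the first, using lemma~\ref{lem:sparse}c for that cluster and lemma~\ref{lem:sparse}b for the others. The result is at most $A_k\eta$, with $A_k$ independent of $N$. Letting $N\to\infty$ and then $k\to\infty$ proves (a).

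For (c), let $D_j$ be the change in $\phi$ at step $j$ of the path. By the Cauchy--Schwarz inequality, $(\phi(M)-\phi(M-e))^2\le\sum_j2^jD_j^2$. Fix a partition $C$ and a move at $C$. It suffices to show that
\begin{equation}
\label{eq:congestion}
\sum2^j\,\pi_t(M)/\pi_t(C)\lesssim1,
\end{equation}
where the sum is over all $(M,e,j)$ whose path makes this move at step $j$.

There are at most $m$ choices for the site $\sigma=\sigma_i$ being processed, so we fix it. Now let $\cH$ be the family of clusters split before step $j$. Each of them meets one of $\sigma_1,\ldots,\sigma_i$, and each of $\sigma_2,\ldots,\sigma_i$ is joined to an earlier site by one of them. The intersection graph between $\cH$ and $\{\sigma_1,\ldots,\sigma_i\}$ is therefore connected. Let $S$ consist of those sites among $\sigma_1,\ldots,\sigma_{i-1}$ that meet at least two members of $\cH$. Then $(\cH,S)$ is a web rooted at $\sigma$, and $j=|\cH|+i\le(m+1)|\cH|+1$. Equation~\ref{eq:steps} gives
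\[
2^j\,\pi_t(M)/\pi_t(C)\le A^{|\cH|+1}\omega(\cH,S).
\]
To recover $M$ from $C$ and $\cH$, we need only know which of the sites met by $\cH$ have been reset, and which clusters of $M$ lay inside them. There are at most $A^{|\cH|}$ possibilities. The polymer $e$ is then the one containing $\sigma$. Equation~\ref{eq:congestion} now follows from lemma~\ref{lem:web}.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:fixed}]
For (a), apply lemma~\ref{lem:bochner} with $y_\sigma=0$, and then use parts (a) and (c) of lemma~\ref{lem:polymer}.

For (b), take $\phi(C)=K-N/m=\sum_{c\in C}(1-|c|/m)$. Let $y_e$ be the sum of $1-|c|/m$ over the clusters of $e$, and let $y_\sigma$ be the same sum over the ground partition of $\sigma$. These numbers are nonnegative, and their total over the polymers and idle sites of $C$ is $\phi(C)$. A component with one cluster has $y^2\le y$. Such components therefore contribute at most $\E_tK-N/m$ to the bound in lemma~\ref{lem:bochner}.

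An idle site with several clusters is crowded and has $y_\sigma\le\ell$. A polymer with several clusters has a divided site, satisfies $y_e\le\ell|e|$, and is present with probability at most $z_e$. By lemmas~\ref{lem:polymer}b and~\ref{lem:sparse}a, these two kinds of component contribute $O(\sum_\sigma\alpha(\sigma))=o(N)$. Since $\theta=o(1)$ and $K\le N$, part (b) follows.
\end{proof}

Theorem~\ref{thm:poincare} is now fully proved.

\section{The Three Algorithms}

In this appendix we convert theorem~\ref{thm:poincare} into mixing times. Norms are in $L^2(\pi)$, and $\pi_{\min}=\min_C\pi(C)$. Suppose that a $\pi$-invariant kernel $T$ satisfies $\|T\phi\|^2\le(1-g)\|\phi\|^2$ for all $\phi$ with mean zero. Applying this to centered indicators bounds the total variation distance after $k$ iterations by $\pi_{\min}^{-1/2}(1-g)^{k/2}$. Equation~\ref{eq:post} gives $\log(1/\pi_{\min})=O(N\log N)$, so the mixing time is $O(g^{-1}N\log N)$.

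\begin{proof}[Proof of theorem~\ref{thm:main}]
(a) Parts (a) and (b) of lemma~\ref{lem:sparse} give $U=O(N)$. By equation~\ref{eq:ratio}, the stationary flow from $C$ to $C^B$ is at least
\[
\frac16\min\Big\{\frac{|B|\,\pi(C)}N,\ \frac{u(B)\,\pi(C^B)}{N+U}\Big\}\gtrsim\frac{\pi(C)}N.
\]
When a site is redrawn, its ground partition has probability bounded away from zero, so the flow from $C$ to $C^\sigma$ is also $\gtrsim\pi(C)/N$. The Dirichlet form of the chain is thus $\gtrsim\cD_\pi/N$, and its spectral gap is $\gtrsim1/N$. Because the chain is lazy and reversible, we may take $g\gtrsim1/N$ above. Enumerating the $O(N^m)$ sets of size at most $m$ yields the cores, the sites, and an alias table for drawing $B$. Each iteration then involves at most $\ell$ records.

(b) Call $\{C,C'\}$ an \emph{elementary pair} if $C'$ arises from $C$ by detaching one record as a singleton. Any move can be carried out through at most $2\ell$ elementary pairs, by reducing the affected records to singletons and reassembling them. Along the way, $\pi$ changes by a factor of at most $N^{O(1)}$. Each elementary pair is used by at most $N^{O(1)}$ moves. Theorem~\ref{thm:poincare} therefore implies
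\begin{equation}
\label{eq:elementary}
\Var_\pi\phi\le N^{O(1)}\sum_{\text{elementary pairs}}\min\{\pi(C),\pi(C')\}\,(\phi(C)-\phi(C'))^2.
\end{equation}

A single-record update averages over classes of at most $N$ states, so it is an orthogonal projection. A reseating iteration is a product of $N$ such projections. So is a chaperones iteration with given $(i,j)$, if we let the update of $n$ do nothing on states with $n\notin c_i\cup c_j$. For either algorithm, every elementary pair lies in a class of one of its at most $N^3$ projections. For the chaperones algorithm, take $n=i$ to be the detached record and $j$ to be a record in the cluster it leaves. A class containing $C$ and $C'$ contributes at least half of the corresponding term of equation~\ref{eq:elementary} to $\|\phi-\Pi\phi\|^2$. Hence, for each $\phi$ with mean zero, some projection $\Pi$ of the algorithm has $\|\phi-\Pi\phi\|^2\ge N^{-O(1)}\|\phi\|^2$.

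For any projections $\Pi_1,\ldots,\Pi_N$, let $\phi_0=\phi$ and $\phi_k=\Pi_k\phi_{k-1}$. For every $k$,
\[
\|\phi\|^2-\|\phi_N\|^2=\sum_{n=1}^N\|\phi_{n-1}-\phi_n\|^2\ge\frac{\|\phi-\phi_k\|^2}N\ge\frac{\|\phi-\Pi_k\phi\|^2}N,
\]
where the last step uses that $\phi_k$ is in the range of $\Pi_k$. This gives $g\ge N^{-O(1)}$ for the reseating algorithm. Averaging over $(i,j)$ and using convexity of the squared norm gives $g\ge N^{-O(1)}\min p(i,j)$ for the chaperones algorithm.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:hyper}]
Join one support point to each of the others by a line segment divided into $N$ equal steps. All intermediate points satisfy A1. Over one step, the right side of equation~\ref{eq:post} changes by a factor bounded above and below, uniformly in $C$. The ratio of consecutive normalizing constants is the posterior mean of this factor. By Hoeffding's inequality, polynomially many independent runs of the informed split--merge algorithm estimate all of these ratios to relative error $\xi/(20N)$, with probability at least $1-\xi/4$. Multiplying the ratios gives the marginal posterior of $(\mu,\delta)$ to total variation error $\xi/4$. We draw $(\mu,\delta)$ from this estimate and then draw $C$ to error $\xi/4$.
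\end{proof}

\section{Proof of the Lower Bound for the Chaperones Algorithm}

\begin{proof}[Proof of theorem~\ref{thm:chap}]
(a) Let $\beta=\sum_f\beta_f$. With probability bounded away from zero, an entity of size $m$ consists of a group of $2$ identical records and a group of $m-2$ identical records, with the groups disagreeing in every field. Each group is rigid because $\beta>1$, and any subset meeting both groups is loose. Call such an entity \emph{good} if both groups are sites. This can fail only if a rigid set meets the entity and some other entity. By lemma~\ref{lem:count}a, the expected number of rigid sets meeting several entities is $O(N^{1-\epsilon})$. So, with probability $1-o(1)$, there are $\gtrsim N$ good entities.

Fix a good entity $B$. Let $E=\{C:B\in C\}$ and, for $n\in B$, let $E_n=\{C:B\setminus\{n\}\in C\}$. The injection $C\mapsto C^B$ shows that $\pi(E)\lesssim u(B)=1/N$. We claim that
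\begin{equation}
\label{eq:exit}
\pi(E_n)\lesssim N^{1-\beta}\pi(E).
\end{equation}
Let $C\in E_n$, and let $D$ be the cluster containing $n$. The site of $n$ lies in $B$, so $\{n\}$ is a core of $D$. Form $C'\in E$ by splitting $D$ into its cores and returning $n$ to $B$. Record $n$ has a duplicate in $B$, so $W(B\setminus\{n\})=W(B)$. Therefore
\[
\pi(C)/\pi(C')\asymp u(D)\,W(\{n\})=u(D)\,N^{1-\beta}.
\]
The pair $(C',D)$ determines $C$, and $D$ is either $\{n\}$ or external. Summing with lemma~\ref{lem:sparse}b proves equation~\ref{eq:exit}.

Start either algorithm from $\pi(\cdot\mid E)$. Given any sequence of chaperones, the law of the state after every update is at most $\pi/\pi(E)$. No record can join $B$, so the chain can leave $E$ only by updating some $n\in B$ and entering $E_n$. By equation~\ref{eq:exit}, a given update does so with probability $O(N^{1-\beta})$. The reseating algorithm makes $m$ such updates per iteration, so it needs $\gtrsim N^{\beta-1}$ iterations to leave $E$ with probability $1/2$.

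The chaperones algorithm can leave $E$ only when a chaperone belongs to $B$. Good entities are disjoint, so for any $p$ we can choose $B$ for which this has probability $O(1/N)$. The algorithm then needs $\gtrsim N^\beta\asymp\prod_fd_f$ iterations to leave $E$ with probability $1/2$. Since $\pi(E)=o(1)$, both bounds apply to the mixing time.

(b) Since every $\beta_f>2$, with probability $1-o(1)$ no two entities share a category in any field. Since every $\beta_f>m$, a set of size at most $m$ is rigid exactly when it is connected under agreement in some field. Each site thus lies in one entity and is rigid. A split can be carried out by detaching one core at a time. A reset can be carried out by repeatedly merging two clusters that share a category. In both cases there are at most $m$ steps, and each increases $\pi$ by equation~\ref{eq:ratio}. Each step is used by $O(N^m)$ moves, and random split--merge proposes it in each direction with probability $\gtrsim N^{-2}$. By theorem~\ref{thm:poincare}, the spectral gap is $\gtrsim N^{-m-2}$. The bound at the start of appendix C finishes the proof.
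\end{proof}

\section{Proof of Slow Mixing at a Critical Exponent}

Let $\lambda_1=20$, $\lambda_m=2$, and $\lambda_k=\zeta$ for $1<k<m$. Set $\Lambda=\sum_k\lambda_k$ and $\mu_k=\lambda_k/\Lambda$. We first choose $m$ large and then choose $\zeta$ and $\delta$ small. Let $n_v$ be the number of records in category $v$. With $Z(t)$ as in appendix B, define
\[
g(t)=e^{-t}Z(t)\Big/\prod_vn_v!\qquad\text{and}\qquad(t_1,t_2,t_3)=\Lambda d\,\Big(1,\frac m{20e},\frac m{20}\Big).
\]

\begin{lemma}
\label{lem:modes}
The constants can be chosen so that, with probability tending to one, $g(t_1)$ and $g(t_3)$ are at least $e^{-0.3md}$, while $g(t_2)\le e^{-0.35md}$.
\end{lemma}

Again we derive the theorem first.

\begin{proof}[Proof of theorem~\ref{thm:critical}]
Write $g(t)=\sum_kp_k\operatorname{Pois}(k;t)$ with $p_k\ge0$. For our $a$ and $q$, the posterior probability of $K=k$ is proportional to $p_k$, up to factors polynomial in $N$. Let $\mathcal W=\{k:|k-t_2|\le\tau N\}$, and let $\mathcal W_-$ and $\mathcal W_+$ be the sets of integers below and above it.

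The numbers $t_1<t_2<t_3$ are fixed multiples of $d\asymp N$. For small $\tau$, Stirling's formula gives $\operatorname{Pois}(k;t_2)\ge e^{-0.01md}$ on $\mathcal W$, so $p(\mathcal W)\le e^{-0.34md}$. Two Poisson mass functions with means $t<t'$ cross at $(t'-t)/\log(t'/t)$, which lies strictly between $t$ and $t'$. So, for small $\tau$, we have $\operatorname{Pois}(k;t_3)\le\operatorname{Pois}(k;t_2)$ outside $\mathcal W_+$. It follows that $p(\mathcal W_+)\ge g(t_3)-g(t_2)$. In the same way, $p(\mathcal W_-)\ge g(t_1)-g(t_2)$. For large $d$, therefore,
\[
\pi(K\in\mathcal W)\le e^{-0.03md}\min\{\pi(K\in\mathcal W_-),\,\pi(K\in\mathcal W_+)\}.
\]
Start from $\pi$ conditioned on the less probable side. A $\tau$-local sampler must visit $\mathcal W$ in order to leave that side. It does so within $j$ iterations with probability at most $jNe^{-0.03md}$. The side has posterior probability at most $1/2$, so the theorem follows after decreasing $\tau$ if necessary.
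\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:modes}]
Call a set of records \emph{pure} if it contains only one category. Let $J_v$ be the number of pure entities of size $m$ in category $v$, and let $S_v=n_v-mJ_v$. For small $\zeta$ and $\delta$, with probability tending to one,
\begin{equation}
\label{eq:occupancy}
|\{v:J_v=0\}|\le0.14\,d\qquad\text{and}\qquad\sum_v(J_v^2+S_v^2)\le500\,d.
\end{equation}
To see this, note that in the limit $\zeta=\delta=0$ we have $J_v\sim\textrm{Bin}(2d,1/d)$ and $S_v\sim\textrm{Bin}(20d,1/d)$. The two statistics then have means at most $e^{-2}d$ and $426d$. For fixed $m$, positive $\zeta$ and $\delta$ change these means by $O((\zeta+\delta)d)$. Redrawing one entity changes either statistic by an amount with bounded second moment, so the Efron--Stein inequality gives variances $O(d)$. Chebyshev's inequality yields equation~\ref{eq:occupancy}.

In the rest of the proof, constants in $O(\cdot)$ are absolute. At $t=\Lambda ds$, a cluster $c$ has weight $ds\lambda_{|c|}|c|!\,P(x_c)$. A cluster with $j$ categories has $P(x_c)\le\delta^{j-1}d^{-j}$. A pure cluster has $P(x_c)\ge(1+\delta)^{-m}/d\ge1/(2d)$, and a singleton has $P(x_c)=1/d$.

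\emph{Lower bounds.} Keep only the partitions that divide each category $v$ into $i_v$ singletons and $j_v$ pure clusters of size $m$. For $s\ge1$, this gives
\[
g(\Lambda ds)\ge\prod_ve^{-\Lambda s}\frac{(20s)^{i_v}}{i_v!\,j_v!}.
\]
At $s=1$, take $(i_v,j_v)=(S_v,J_v)$. Since $\log k!\le k^2$, we get $\log g(t_1)\ge-O(d)$.

At $s=m/20$, we have $\Lambda s\le1.1m+1$ for small $\zeta$. Take $(i_v,j_v)=(m+S_v,J_v-1)$ if $J_v\ge1$, and $(S_v,0)$ otherwise. We use the bounds
\[
e^{-m}\frac{m^{m+S}}{(m+S)!}\ge\frac{e^{-S^2}}{em}\qquad\text{and}\qquad e^{-m}\frac{m^S}{S!}\ge e^{-m-S^2}.
\]
With equation~\ref{eq:occupancy}, they give $\log g(t_3)\ge-(0.1+0.14)\,md-O(d\log m)$.

\emph{Upper bound.} Let $s=m/(20e)$. Call a cluster \emph{irregular} unless it is a singleton or is pure of size $m$. Cut each irregular cluster into pure pieces, one for each of its categories. Given $r$ pieces, the total weight of all ways of assembling them into irregular clusters is at most $16^{-r}$. This follows by induction on $r$, summing over the cluster that contains the first piece, provided that
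\[
16\,s\,\zeta\,m!+\sum_{j=2}^m16^j\cdot20\,s\,m!\,(\delta N/d)^{j-1}\le1.
\]
That condition holds for small $\zeta$ and $\delta$. The exponential formula, applied within each category, now gives
\[
g(t_2)\le\prod_ve^{-\Lambda s}\,[y^{n_v}]\big\{e^{2sy^m}H(y)\big\},\qquad H(y)=\exp\Big(\frac{my}e+\frac{e^y-1}{16}\Big).
\]
The coefficients of $e^{2sy^m}$ sum to $e^{2s}$ and are supported on multiples of $m$. Only the powers $y^i$ in $H$ with $i\equiv S_v\pmod m$ can contribute, and these have $i\le S_v$ or $i\ge m$. Their coefficients sum to at most
\[
m^{S_v}H(1/m)+e^{-m}H(e)\le6\,m^{S_v}.
\]
Since $(\Lambda-2)s\ge m/e$, equation~\ref{eq:occupancy} gives $\log g(t_2)\le-md/e+O(d\log m)$.

Finally, $0.24<0.3$ and $1/e>0.35$, so all three bounds in the lemma hold when $m$ is large.
\end{proof}

\end{document}
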